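# A Short Proof of the AIC Property of Symmetrized Kullback–Leibler Divergences

Claude

*Autonomous unpublished manuscript*

***Abstract*—Seghouane and Amari found that the Akaike information criterion (AIC) remains asymptotically unbiased when the Kullback–Leibler divergence is replaced by the average, geometric, or harmonic mean of its two directions. This paper gives one elementary proof for all means. It compares the relevant quantities, sample by sample, with the squared norm of the score, whose expectation is known exactly. For a correctly specified model with Cramér-type smoothness and a consistent maximum-likelihood estimator, the bias tends to zero if and only if a uniform integrability condition holds. With third moments, Lipschitz Fisher information, and a well-separated true parameter, the bias is $O(n^{-1/2})$ if and only if an explicit tail term is. That term is bounded for compact identifiable models with suitable envelopes. The proof of the rate uses no limit distribution. Examples show that the integrability and moment assumptions cannot simply be omitted.**

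***Index Terms*—Akaike information criterion (AIC), geometric and harmonic means, Kullback–Leibler divergence, model selection.**

## I. Introduction

A fitted model looks better on the data used to fit it than it does on new data, and a model selection criterion must correct for this optimism. AIC [1] does so by adding twice the number of parameters to minus twice the maximized log-likelihood. Its target is, up to a constant, twice the Kullback–Leibler divergence [2] from the true density to the fitted one.

This divergence depends on the order of its arguments, and several symmetric replacements have been studied. Cavanaugh [3] added the two directions and obtained a criterion with a larger penalty. Johnson and Sinanović [4] discussed their geometric and harmonic means. Seghouane and Amari [5, Props. 1, 3, and 4] found that AIC needs no change for the average, geometric, or harmonic mean. The bias is $o(1)$ in the first case and $O(n^{-1/2})$ in the other two.

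The argument in [5] follows the usual derivation of AIC [1], [6]. It makes three expansions and takes three chi-square limits. It then expands the Fisher information and, depending on the mean, a square root or a reciprocal. The passage from bounds in probability to expectations is left to unspecified regularity conditions. Rigorous treatments of that passage, such as those of Findley and Wei [7] and Chan and Ing [8] for dependent data, rest on moment bounds for inverse random information matrices.

The present proof replaces these steps by three observations.

1. A single Taylor estimate puts both divergences and the log-likelihood ratio in the same interval. Every mean of the divergences stays in that interval, so no mean has to be expanded.
2. The squared norm of the normalized score has expectation exactly $k$, the model dimension. The rate therefore needs no chi-square approximation.
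3. Near the true parameter, the likelihood equation bounds the estimation error by three centered sample averages. No random matrix has to be inverted.

Several ingredients have precedents. That the means lie between the two divergences is recorded in [5, Sec. III], although the proofs there do not use it. Comparison with the score is the idea of the Fisher and Wilks expansions, for which Spokoiny [9] gives finite-sample forms. Pinelis [10] uses the same three averages and third moments to obtain Berry–Esseen bounds for a scalar estimator. Chan and Ing [8, Th. 2.2] separate near and far estimates and absorb a small multiple of the error in a moment inequality. Here the absorption is done for each sample. The covering argument in Appendix IV is Wald's [11].

Section II proves asymptotic unbiasedness, and Section III proves the rate. Section IV examines the assumptions through examples, and Section V concludes. The proofs are in the appendices and use neither the results of [5] nor Akaike's theorem.

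## II. AIC Criterion and an Arbitrary Mean

Let $y_1,\ldots,y_n$ be independent with density $p(y|\theta_0)$, where $\theta_0\in\Theta_k\subset\mathbb R^k$. Let $\hat\theta$ be a measurable maximizer over $\Theta_k$ of $\ell(\theta)=\sum_i\ln p(y_i|\theta)$. Write $E=E_{\theta_0}$, and let $E\{V;G\}$ be the expectation of $V$ restricted to the event $G$. Put

$$
I_n(a,b)=nE_a\left\{\ln\frac{p(y|a)}{p(y|b)}\right\},\qquad \mathrm{AIC}=-2\ell(\hat\theta)+2k .
$$

For the bias to be defined, $\ell(\theta_0)$ and $\ell(\hat\theta)$ are taken to be integrable.

A *mean* is any measurable function $m$ on $[0,\infty]^2$ with $\min(u,v)\le m(u,v)\le\max(u,v)$. Its ranking function is

$$
D_n(\theta_0,\theta)=2m\big(I_n(\theta_0,\theta),I_n(\theta,\theta_0)\big)+E\{-2\ell(\theta_0)\}.
$$

The average, geometric, and harmonic means give the functions $D_{2n}$, $D_{3n}$, and $D_{4n}$ of [5]. The choice $m(u,v)=u$ gives Akaike's. Define the nonnegative variables

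$$
A=I_n(\theta_0,\hat\theta),\quad B=I_n(\hat\theta,\theta_0),\quad \Lambda=\ell(\hat\theta)-\ell(\theta_0),\quad \Delta=m(A,B)+\Lambda .
$$

By these definitions, the quantity to be bounded is

$$
b_n:=E\{D_n(\theta_0,\hat\theta)\}-E\{\mathrm{AIC}\}=2(E\Delta-k). \tag{1}
$$

We take the usual regularity conditions to be the following ones, of Cramér's type [12]. Norms are Euclidean or the associated operator norms.

**(R1)** On a convex open neighborhood $U\subset\Theta_k$ of $\theta_0$, the densities have a common support, on which $\ln p(y|\theta)$ is three times continuously differentiable in $\theta$. Its third derivative has norm at most $M(y)$, and $\mu:=\sup_{\theta\in U}E_\theta M<\infty$.

**(R2)** For $\theta\in U$, the score $\nabla\ln p(y|\theta)$ has, under $p(\cdot|\theta)$, mean zero and finite covariance $J(\theta)=-E_\theta\{\nabla^2\ln p(y|\theta)\}$. At $\theta_0$, the matrix $J$ is continuous and positive definite.

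An affine change of parameter does not affect $\Delta$, so from now on $\theta_0=0$ and $J(0)=\mathrm{Id}$. Set

$$
h=\sqrt n\,\hat\theta,\qquad Z=\frac{\nabla\ell(0)}{\sqrt n},\qquad F=-\frac{\nabla^2\ell(0)}{n},\qquad \bar M=\frac1n\sum_iM(y_i).
$$

By independence and (R2), $E|Z|^2=k$ for every $n$. Hence (1) becomes

$$
b_n=2E\{\Delta-|Z|^2\}. \tag{2}
$$

The following deterministic estimate controls this difference.

*Proposition 1:* Assume (R1) and (R2). For a sample with $\hat\theta\in U$, let

$$
\varepsilon=\|F-\mathrm{Id}\|+\|J(\hat\theta)-\mathrm{Id}\|+(\bar M+\mu)|\hat\theta| .
$$

Then, for every mean,

$$
|Z-h|\le\varepsilon|h|,\qquad \big|\Delta-|Z|^2\big|\le\varepsilon|h|\,(2|h|+|Z|). \tag{3}
$$

*Proof:* See Appendix I.

*Proposition 2:* Assume (R1), (R2), and consistency of $\hat\theta$. For every mean,

$$
E\{D_n(\theta_0,\hat\theta)\}=E\{\mathrm{AIC}\}+o(1)
$$

if and only if $\Delta$ is asymptotically uniformly integrable, that is,

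$$
\lim_{K\to\infty}\limsup_{n\to\infty}E(\Delta-K)^+=0. \tag{4}
$$

*Proof:* See Appendix II.

For the average, this is [5, Prop. 1]. Condition (4) is implicit there in taking expectations of the remainders. Since it is necessary, it excludes no regular model for which the conclusion is true.

## III. AIC Criterion and the Rate of Convergence

For the rate, we add two conditions.

**(R3)** Under $\theta_0$, the variables $|\nabla\ln p(y|0)|$, $\|\nabla^2\ln p(y|0)\|$, and $M(y)$ have finite third moments. Also, $\|J(\theta)-\mathrm{Id}\|\le\lambda|\theta|$ on $U$ for some constant $\lambda$.

**(R4)** Outside each neighborhood of $0$, both $I_1(0,\theta)$ and $I_1(\theta,0)$ are bounded away from zero.

Smoothness of $J$ is also assumed in [5, App. II]. Condition (R4) is identifiability in its well-separated form.

Put $\kappa=2\mu+\lambda$. Fix $\delta\in(0,1]$ with $\kappa\delta\le1/2$ and $\{|\theta|<\delta\}\subset U$. The contribution of distant estimates is

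$$
T_n=E\{\Delta;\ |\hat\theta|\ge\delta\}.
$$

*Proposition 3:* Assume (R1)–(R4). There is a constant $C$, independent of $n$ and of the mean, such that

$$
T_n-Cn^{-1/2}\le b_n\le 2T_n+Cn^{-1/2}. \tag{5}
$$

In particular,

$$
E\{D_n(\theta_0,\hat\theta)\}=E\{\mathrm{AIC}\}+O(n^{-1/2}) \tag{6}
$$

if and only if $T_n=O(n^{-1/2})$.

*Proof:* See Appendix III.

For the geometric and harmonic means, (6) is the conclusion of [5, Props. 3 and 4]. For the average, it sharpens [5, Prop. 1]. Neither Proposition 2 nor Proposition 3 requires compactness. In the classical compact setting, the tail condition follows from assumptions on a single observation.

*Proposition 4:* Assume (R1)–(R3). Suppose that $\Theta_k$ is compact, that all its densities have a common support, and that only $\theta=0$ gives the true distribution. Suppose also that $r(y,\theta)=\ln[p(y|\theta)/p(y|0)]$ is continuous in $\theta$, with

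$$
|r(y,\theta)|\le L(y),\qquad EL^3<\infty,\qquad L^*:=\sup_{\theta\in\Theta_k}E_\theta L<\infty .
$$

Then (6) holds for every mean.

*Proof:* See Appendix IV.

## IV. Examples

The first example has a noncompact parameter space. Take the normal family with unknown mean and variance, with true distribution $N(0,1)$. The derivatives of its log-density are quadratic in $y$ with smooth coefficients, and both divergences tend to infinity as the parameter leaves compact sets. Thus (R1)–(R4) hold. With $\bar y$ and $\hat v$ the estimates, direct calculation gives $\Lambda=B$ and

$$
\Delta\le2(A+B)=n\left[\hat v+\bar y^2+\frac{1+\bar y^2}{\hat v}-2\right].
$$

Since $n\hat v\sim\chi^2_{n-1}$ is independent of $\bar y$, we have $E\Delta^2=O(n^2)$. The probability that $(\bar y,\hat v)$ leaves a fixed neighborhood of $(0,1)$ is exponentially small. By the Cauchy–Schwarz inequality, so is $T_n$, and (6) holds for every mean.

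The second example shows that consistency and asymptotic normality alone do not suffice. Observe $y=(\tau,x)$ with $x=\theta\sqrt\tau+e$. Here $\tau>0$ has a known law with mean one, $e$ is an independent standard normal variable, and $\theta_0=0$. Densities are taken with respect to the law of $\tau$ times Lebesgue measure. Conditions (R1), (R2), and (R4) hold, with $M=0$ and $J\equiv1$.

Let $\bar\tau$ be the sample average of the $\tau_i$. Then $N=\sqrt{n\bar\tau}\,\hat\theta$ is standard normal and independent of $\bar\tau$, so $\hat\theta$ is consistent and asymptotically normal. Moreover, $2\Lambda=N^2$ and $2A=2B=N^2/\bar\tau$. For every mean, therefore,

$$
b_n=E\{1/\bar\tau\}-1=E\{(\bar\tau-1)^2/\bar\tau\}.
$$

- Suppose $P(\tau\le t)=1/\ln(1/t)$ for small $t$. Letting $t\to0$ in $E\{1/\bar\tau\}\ge t^{-1}P(\tau\le t)^n$ gives $b_n=\infty$ for every $n$. So (4) is not automatic.
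- Suppose $P(\tau>t)=(5t)^{-5/4}$ for $t\ge1/5$. Then $\Delta\le3N^2$ and $n\hat\theta^2\le5N^2$, so $T_n$ is exponentially small. Yet $b_n\ge\frac12P(\max_i\tau_i\ge2n)$, and this lower bound has order $n^{-1/4}$. So the rate needs some moment assumption beyond (R1) and (R2). We do not claim that the one in (R3) is the weakest possible.

## V. Conclusion

The theorem of Seghouane and Amari depends on only one property of the three means: each lies between its arguments. Under the stated conditions, one Taylor estimate and the identity $E|Z|^2=k$ give the result for every mean, with its rate and with control of the expected remainders. The finite-sample regression correction in [5, Sec. IV] is a separate calculation and is not treated here.

## Appendix I

Fix the sample. For each row of the table, let

$$
f(\theta)=\int\ln\frac{p(y|a)}{p(y|\theta)}\,dQ(y).
$$

| $Q$ | $a$ | $b$ | $nf(b)$ | One value of $\nabla^2f$ |
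|---|---|---|---|---|
| true distribution | $0$ | $\hat\theta$ | $A$ | $\mathrm{Id}$ at $0$ |
| fitted distribution | $\hat\theta$ | $0$ | $B$ | $J(\hat\theta)$ at $\hat\theta$ |
| empirical distribution | $\hat\theta$ | $0$ | $\Lambda$ | $F$ at $0$ |

The score at $a$, the Hessian at $a$, and $M$ are $Q$-integrable, so $f$ may be differentiated twice under the integral. In each row $f(a)=0$, and $\nabla f(a)=0$ by (R2) or the likelihood equation.

The Hessian of $f$ is Lipschitz with constant $\int M\,dQ\le\bar M+\mu$. By the last column, $\|\nabla^2f-\mathrm{Id}\|\le\varepsilon$ on the segment from $0$ to $\hat\theta$. Taylor's formula at $a$ now gives

$$
\tfrac12(1-\varepsilon)|h|^2\le nf(b)\le\tfrac12(1+\varepsilon)|h|^2 .
$$

This interval contains $A$, $B$, and $\Lambda$, and hence also $m(A,B)$. Thus $\big|\Delta-|h|^2\big|\le\varepsilon|h|^2$.

In the third row, $Z=\sqrt n\,[\nabla f(\hat\theta)-\nabla f(0)]$, so the same Hessian bound gives $|Z-h|\le\varepsilon|h|$. Therefore $\big||h|^2-|Z|^2\big|\le\varepsilon|h|(|h|+|Z|)$, and (3) follows. ∎

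## Appendix II

By consistency and the law of large numbers, $P(\hat\theta\in U)\to1$ and $\varepsilon\to0$ in probability. When $\varepsilon\le1/2$, (3) gives $|h|\le2|Z|$ and then $\big|\Delta-|Z|^2\big|\le10\varepsilon|Z|^2$. By the central limit theorem for $Z$, $\Delta$ converges in law to $\chi^2_k$. In the identity

$$
E\Delta=E\min(\Delta,K)+E(\Delta-K)^+,
$$

the first term therefore tends to $E\min(\chi_k^2,K)$, which increases to $k$ as $K\to\infty$. So $E\Delta\to k$ exactly when (4) holds. Apply (1). ∎

## Appendix III

Let

$$
X=|Z|+\sqrt n\,\|F-\mathrm{Id}\|+\sqrt n\,|\bar M-EM| .
$$

Sums of independent, identically distributed, centered real variables satisfy the standard bound

$$
E|\xi_1+\cdots+\xi_n|^3\le3n^{3/2}E|\xi_1|^3. \tag{7}
$$

To verify it, use $|s+x|^3\le|s|^3+3s|s|x+3|s|x^2+|x|^3$. For the partial sums $S_j$, this gives $E|S_{j+1}|^3\le E|S_j|^3+(3\sqrt j+1)E|\xi_1|^3$, and summing over $j$ gives (7). Applying (7) to each coordinate, with (R3), shows that $\sup_nEX^3<\infty$.

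Suppose first that $|\hat\theta|<\delta$. Since $\delta\le1$, we have $\varepsilon\le X/\sqrt n+\kappa|\hat\theta|$. By (3),

$$
|h|\le|Z|+\varepsilon|h|\le X+X|\hat\theta|+\kappa\delta|h|\le2X+\tfrac12|h| .
$$

Thus $|h|\le4X$, and so $\varepsilon\le(1+4\kappa)X/\sqrt n$. The second part of (3) yields

$$
\big|\Delta-|Z|^2\big|\le36(1+4\kappa)X^3/\sqrt n. \tag{8}
$$

Suppose next that $|\hat\theta|\ge\delta$. By (R4), $\Delta\ge2cn$ for a constant $c>0$. Either $|Z|^2\le cn\le\Delta/2$, or $|Z|^2\le|Z|^3/\sqrt{cn}$. In both cases,

$$
\tfrac12\Delta-X^3/\sqrt{cn}\le\Delta-|Z|^2\le\Delta. \tag{9}
$$

Inserting (8) and (9) into (2) gives (5). ∎

## Appendix IV

The function $I_1(0,\theta)=-E\{r(y,\theta)\}$ is continuous by dominated convergence. The function $I_1(\theta,0)=E\{re^r\}$ is lower semicontinuous by Fatou's lemma, since $re^r\ge-1$. Both are positive for $\theta\ne0$, so compactness gives (R4). Both are at most $L^*$, so $\Delta\le nL^*+\Lambda$.

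By dominated convergence, each $\theta\ne0$ has a neighborhood $V$ in $\Theta_k$ such that $g(y)=\sup_{t\in V}r(y,t)$ has a negative expectation, say $-\gamma$. Put $W=\sum_i[g(y_i)+\gamma]$, a centered sum. If $\hat\theta\in V$, then $W\ge\Lambda+\gamma n\ge\gamma n$, and hence

$$
\Delta\le\left(1+\frac{L^*}{\gamma}\right)W\le\left(1+\frac{L^*}{\gamma}\right)\frac{|W|^3}{(\gamma n)^2}.
$$

Since $|g|\le L$, (7) gives $E\{\Delta;\ \hat\theta\in V\}=O(n^{-1/2})$. Finitely many such neighborhoods cover $\{\theta\in\Theta_k:|\theta|\ge\delta\}$. Thus $T_n=O(n^{-1/2})$, and Proposition 3 applies. ∎
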